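# Which Gibbs states are canyons? Adiabatic cooling and rigidity in random coloring problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A glassy Gibbs state of a satisfiable problem is a canyon if slow cooling brings it to zero energy, and a valley if it does not. We ask whether this is decided by the presence of frozen variables in typical solutions. We study Glauber dynamics for the $q$-coloring of sparse random $k$-uniform hypergraphs, with $k\ge3$ or $q\ge4$. We take the thermodynamic limit before the slow cooling limit, and work in the planted ensemble or above the Kauzmann temperature. For every connectivity $c$ different from the rigidity threshold $c_r$, we prove that the equilibrium states at low enough temperature are canyons if $c<c_r$ and valleys if $c>c_r$. We then show that this criterion fails for warmer states. In hypergraph bicoloring with large $k$, for a range of connectivities below $c_r$, there is a window of temperatures whose states are valleys. A typical violated constraint of such a state can be repaired by a finite rearrangement. Yet cooling removes a fraction of the energy that vanishes as $k\to\infty$.

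## Introduction

A mean field glass that is cooled on time scales linear in its size does not stay at equilibrium. Its final energy depends on the Gibbs state from which it started. For a constraint satisfaction problem, one wants to know above all whether this energy is zero.

Zdeborová and Krzakala [1,2] extended the cavity method to follow a state from its equilibrium temperature $T_e$ to lower temperatures. They called the state a *canyon* if its bottom is at the ground state energy, and a *valley* otherwise. They related this distinction to the rigidity threshold $c_r$, where frozen variables appear in typical solutions [3,4]. Above $c_r$, their equations give a positive bottom energy at small $T_e$. Below $c_r$, the equations have only the trivial solution. This may signal a canyon, or merely a failure of the replica symmetric ansatz, and [1] leaves both possibilities open. Nontrivial solutions are also lost upon cooling in other models [5].

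The picture drawn from this work is that canyons give way to valleys when frozen variables appear [6]. But rigidity is a property of one number, the connectivity, while each connectivity carries a whole family of states indexed by $T_e$. **Does rigidity decide the fate of all these states?** We prove that it does at low $T_e$, for any $c\ne c_r$ (Theorem 1). We also prove that it does not in general: in bicoloring with large $k$, canyons and valleys coexist at the same connectivity $c<c_r$ (Theorem 2). In these valleys the frozen variables are created by the cooling itself.

Rigidity of typical solutions was located rigorously in [7,8]. For colorings with many colors it comes strictly after the reconstruction threshold [9]. Recent sampling results, some of them by annealing, cover the non-reconstruction regime, where there are no glassy states to follow [10,11]. Valleys of parity check codes have been studied with the cavity method in [12].

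The closest work is that of Wang, Yin, Yu and Zhang [13] on the solutions of random $k$-SAT with large $k$. They construct local repairs up to the rigidity threshold, and they find extensive barriers between solutions slightly below it. We borrow from them the idea of trimming a set of flipped variables before a first moment computation. Their results are static, whereas ours concern the out-of-equilibrium dynamics from a positive temperature. We also use the rearrangements of [4], and the principle that small entropy production forces local equilibrium [14,15].

Sec. I gives the definitions and the results. Sec. II derives an entropy balance valid along any cooling. Secs. III and IV prove the two halves of Theorem 1, and Sec. V proves Theorem 2.

## I. Preliminaries

### A. Coloring of graphs and hypergraphs

Throughout, either $k\ge3$ and $q\ge2$, or $k=2$ and $q\ge4$. The hypergraph $G$ has $N$ vertices and $M=\lfloor cN/k\rfloor$ edges. The edges are independent uniform ordered $k$-tuples of distinct vertices. The energy $H(\sigma)$ of $\sigma\in\{1,\dots,q\}^N$ is the number of monochromatic edges, and $\mu_\beta=\mathrm e^{-\beta H}/Z_\beta$ is the Gibbs measure. "Whp" means with probability tending to one as $N\to\infty$.

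We work in the planted ensemble at $\beta_e=1/T_e$,
$$\mathbb P^*(G,\sigma^0)\propto\mathbb P(G)\,\mathrm e^{-\beta_eH(\sigma^0)}.$$
Given $G$, the configuration $\sigma^0$ has exactly the law $\mu_{\beta_e}$. Given $\sigma^0$, the edges are independent.

The results also hold for the unplanted $G$ with $\sigma^0\sim\mu_{\beta_e}$ whenever $\mathbb E\ln Z_{\beta_e}=\ln\mathbb EZ_{\beta_e}+o(N)$, that is, above the Kauzmann temperature (see the Appendix). For $q=2$ and large $k$, this condition holds at every temperature if $c/k<2^{k-1}\ln2-\ln2-o_k(1)$ [16]. This covers the whole range of Theorem 2.

### B. The tree and the rigidity threshold

Let $\alpha\ne\sigma_v$. A *witness of $v$ against $\alpha$* is an edge through $v$ whose other $k-1$ vertices all have color $\alpha$. We write $W(v,\alpha)$ for the set of these edges.

Locally, $(G,\sigma^0)$ looks like a hypertree in which each vertex has a Poisson$(c)$ number of child edges. The colors in a child edge are drawn with weight $\mathrm e^{-\beta_e}$ if it is monochromatic, and weight $1$ otherwise. The numbers of witnesses against the different colors are then independent Poisson$(\lambda)$ variables, and the equilibrium energy per vertex is $e_0$, where
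$$\lambda=\frac{c}{q^{k-1}-1+\mathrm e^{-\beta_e}},\qquad e_0=\frac{\lambda\,\mathrm e^{-\beta_e}}{k}.$$
The probability that distant colors force the color of the root evolves under the map
$$f(x)=\big(1-\mathrm e^{-\lambda x^{k-1}}\big)^{q-1}.$$
This map has a positive fixed point exactly when $\lambda\ge\lambda_r$. The rigidity threshold $c_r$ is given by
$$\lambda_r=\min_{y>0}\frac{y}{(1-\mathrm e^{-y})^{(q-1)(k-1)}},\qquad c_r=(q^{k-1}-1)\lambda_r .$$
For $q=2$, one has $c_r=2^{k-1}(\ln k+\ln\ln k+1+o_k(1))$.

### C. Adiabatic cooling

Starting from $\sigma^0$, each vertex is resampled at rate one by the heat-bath rule at inverse temperature $\beta(t)$, with
$$\beta(0)=\beta_e,\qquad \frac{d\beta}{dt}=\delta\,g(\beta).$$
The schedule $g$ is any positive continuous function. The choice $g=\beta^2$ gives the linear decrease of temperature considered in [1].

Let $\sigma^t$ be the configuration at time $t$. Define $e_\delta(\beta)=\lim_{N\to\infty}\mathbb EH(\sigma^t)/N$, at the time when $\beta(t)=\beta$. The states at $T_e$ are

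- *canyons* if $\lim_{\beta\to\infty}\limsup_{\delta\to0}e_\delta(\beta)=0$;
- *valleys* if $\inf_{\delta,\beta}e_\delta(\beta)>0$.

These are the notions of [1] when the ground state energy density is zero.

We use three standard facts, whose proofs are recalled in the Appendix.

**(F1)** At fixed $t$, the vertex average of any bounded function of a bounded neighborhood in $(G,\sigma^0,\sigma^t)$ converges in probability to its expectation on the tree. In particular, $e_\delta$ exists.

**(F2)** For every $\eta>0$ there is $\rho>0$, independent of $\beta_e$, with the following property. Whp, every subgraph of the factor graph with $m\le\rho N$ nodes has at most $(1+\eta)m$ links.

**(F3)** Suppose that a property of a bounded neighborhood fails on the tree with probability at most $\varepsilon>0$, for all $\beta_e\in[0,\infty]$. Then, for large $N$, it fails at more than $4\varepsilon N$ vertices of $(G,\sigma^0)$ with probability at most $\mathrm e^{-2I_0N}$. Here $I_0>0$ does not depend on $\beta_e$.

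### D. Results

**Theorem 1.** *Let $c\ne c_r$. There are $\beta_0,C,\kappa>0$, depending only on $c,k,q$, such that the following holds for every $\beta_e\ge\beta_0$ and every schedule.*

*(a) If $c<c_r$, the states are canyons. For all $\beta>\beta_e$,*
$$\limsup_{\delta\to0}e_\delta(\beta)\le\frac{C}{(\beta-\beta_e)\ln\beta_e}.$$

*(b) If $c>c_r$, the states are valleys. For all $\delta>0$ and $\beta\ge\beta_e$, one has $e_\delta(\beta)\ge\kappa e_0$.*

**Theorem 2.** *There are absolute constants $\gamma_0,\theta_0,C,k_0>0$ with the following property. Let $q=2$, $k\ge k_0$, and*
$$c=2^{k-1}(\ln k+\ln\ln k+\gamma),\qquad|\gamma-1|\le\gamma_0 .$$
*Suppose that $\theta=\lambda^2\mathrm e^{-\beta_e}$ lies in $[1/\ln\ln k,\ \theta_0]$. Then, for every schedule, every $\delta>0$ and every $\beta\ge\beta_e$,*
$$e_\delta(\beta)\ge\Big(1-\frac{C}{\theta\ln\ln k}\Big)e_0 .$$

Fix $\gamma\in[1-\gamma_0,1)$ and take $k$ large, so that $c<c_r$. The coldest states are then canyons, by Theorem 1(a). The states with $\theta=\theta_0$ are valleys, and they keep a fraction $1-O(1/\ln\ln k)$ of their energy.

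## II. The entropy balance of a slow cooling

The cooled system is far from equilibrium at its current temperature. We therefore compare it with equilibrium at the *initial* temperature, which planting describes well.

### A. An exact identity

Fix $G$. Let $\nu_t$ be the law of $\sigma^t$, with mean energy $E_t$ and entropy $S_t$. Let $D_t=\beta_eE_t-S_t+\ln Z_{\beta_e}$ be its relative entropy with respect to $\mu_{\beta_e}$. If $w(\sigma,\tau)$ are the jump rates and $j_{\sigma\tau}=\nu_t(\sigma)w(\sigma,\tau)$, the entropy production is
$$\Pi_t=\frac12\sum_{\sigma,\tau}(j_{\sigma\tau}-j_{\tau\sigma})\ln\frac{j_{\sigma\tau}}{j_{\tau\sigma}}\ge0 .$$
Detailed balance gives $\dot S=\beta\dot E+\Pi$. Hence $\frac{d}{dt}[D+(\beta-\beta_e)E]=\dot\beta E-\Pi$. Since $D_0=0$,
$$D_t+(\beta-\beta_e)E_t+\int_0^t\Pi\,dt'=\int_{\beta_e}^{\beta}E\,d\beta' .\tag{1}$$

All three terms on the left are nonnegative. So $E_t$ is at most the average of $E$ over $[\beta_e,\beta]$, and this average is therefore nonincreasing in $\beta$. With $A(\beta)=\int_{\beta_e}^\beta e_\delta$, we obtain
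$$e_\delta(\beta)\le\frac{A(\beta)}{\beta-\beta_e}\le e_0 .\tag{2}$$

### B. Rearrangements

To give $v$ the color $\alpha$ without violating a new edge, one must recolor another vertex in each witness against $\alpha$, and so on recursively. For a configuration $\sigma$, the size of the smallest such rearrangement obeys [4]
$$\ell(v\to a)=1+\min_{\alpha\ne\sigma_v}\ \sum_{b\in W(v,\alpha)\setminus\{a\}}\ \min_{u\in b\setminus v}\ell(u\to b).\tag{3}$$
We take the solution reached by iterating from $+\infty$. We define $\ell(v)$ by the same formula with no edge excluded, so that $\ell(v\to a)\le\ell(v)$. The event $\ell(v)\le s$ depends only on the ball of radius $s$ around $v$.

Suppose that $\ell(v)\le s$ and that the ball of radius $s+1$ is a tree. The minimizers in (3) then recolor $\ell(v)$ vertices, joined by $\ell(v)-1$ edges. This creates no monochromatic edge, and it repairs every monochromatic edge through $v$.

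### C. Slow cooling removes the cheap defects

**Lemma 1.** *There is $K=K(c,k,q)>1$ such that, for all $s,\Delta\ge1$ and every fixed $t$,*
$$\frac{\mathbb EH(\sigma^t)}N\le\frac{\mathbb EQ_s(\sigma^t)}N+K^s\mathrm e^{-\beta}+\varepsilon(s,\Delta)+C(s,\Delta,\beta)\frac{\mathbb E\Pi_t}N+o(1).\tag{4}$$
*Here $Q_s$ counts the edges all of whose vertices have $\ell>s$. The term $\varepsilon(s,\Delta)$ tends to zero as $\Delta\to\infty$, and $C(s,\Delta,\beta)$ is locally bounded in $\beta$.*

*Proof.* Put $\mu=\mu_{\beta(t)}$ and $h=\sqrt{\nu_t/\mu}$. Let $\sigma^{v,\alpha}$ be $\sigma$ with $v$ recolored to $\alpha$, and set
$$\mathcal D_v=\sum_{\sigma,\alpha}\mu(\sigma)\big(h(\sigma)-h(\sigma^{v,\alpha})\big)^2 .$$
We have $(x-y)\ln(x/y)\ge4(\sqrt x-\sqrt y)^2$. At a vertex of degree at most $\Delta$, every rate is at least $\mathrm e^{-\beta\Delta}/q$. So the sum of $\mathcal D_v$ over such vertices is at most $q\,\mathrm e^{\beta\Delta}\Pi_t$.

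Take a set $U$ of at most $ks$ such vertices, and two colorings of $U$. For $\sigma$ carrying the first coloring, let $\sigma'$ be obtained by substituting the second. Let $\mathcal A$ be the set of these $\sigma$ with $H(\sigma')<H(\sigma)$. On $\mathcal A$ we have $\mu(\sigma)\le\mathrm e^{-\beta}\mu(\sigma')$, so
$$\nu_t(\mathcal A)\le2\sum_{\mathcal A}\mu(\sigma)h(\sigma')^2+2\sum_{\mathcal A}\mu(\sigma)\big(h(\sigma)-h(\sigma')\big)^2\le2\mathrm e^{-\beta}+2ks\,\mathrm e^{\beta ks\Delta}\sum_{v\in U}\mathcal D_v .$$
For the last term we changed one vertex at a time and used Cauchy–Schwarz.

Discard the edges within distance $s+1$ of a cycle of bounded length or of a vertex of degree above $\Delta$. Their density is $\varepsilon(s,\Delta)+o(1)$. By Sec. II B, any other monochromatic edge not counted by $Q_s$ lies in a subtree with at most $s$ edges, on which some recoloring lowers $H$.

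The expected number of subtrees with at most $s$ edges, one of them marked, is at most $C^sN$. Each has at most $q^{2ks}$ pairs of colorings. Each vertex lies in a bounded number of such subtrees with degrees at most $\Delta$. Summing the last display gives (4). ∎

## III. First application: Canyons below the rigidity threshold

By (2), it is enough to keep $A(\beta)$ bounded. By (1), a small $A$ keeps the local statistics close to the initial ones. This alone is insufficient, because the remaining defects may all sit at atypical vertices. We need a bound on large rearrangements that holds for *every* nearly typical configuration and that is integrable in $s$.

### A. Few large rearrangements imply very few

By (F2), there is $\rho>0$ such that whp every set $U$ of at most $\rho N$ vertices contains at most $\frac98|U|/(k-1)$ edges. We fix this $\rho$.

**Lemma 2.** *Fix $s_0\ge3$. There is $C$, independent of $\beta_e$, such that the following holds whp for each $s\ge s_0$. Every configuration with $\#\{v:\ell(v)>s_0\}\le\rho N$ satisfies $Q_s\le CN/(s\ln^2s)$.*

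*Proof.* Put $y_v=\min(\ell(v),s)$, and $y_a=\min_{u\in a}y_u$ for an edge $a$. For each $\alpha\ne\sigma_v$,
$$y_v\le1+\sum_{a\in W(v,\alpha)}y_a .\tag{5}$$
This is clear if some term $y_a$ equals $y_v$. Otherwise each $y_a$ equals $\min_{u\in a\setminus v}\ell(u)$, and (5) follows from (3).

Let $d=\lceil\ln s\rceil$, and define $p\in(1,2)$ by $d^{\,p-1}=7/6$. Suppose that $v$ has degree below $d$. Applying Hölder's inequality to (5) and averaging over $\alpha$ gives
$$y_v^p\le\frac76\Big(1+\frac1{q-1}\sum_{a\text{ witness of }v}y_a^p\Big).$$
An edge is a witness of at most $m$ vertices, where $m=2$ if $k=2$ and $m=1$ otherwise. Let $Y=\sum_vy_v^p$, and let $N_d$ count the vertices of degree at least $d$. Then
$$Y\le s^pN_d+\frac76\Big(N+\frac m{q-1}\sum_ay_a^p\Big).$$

For $z\ge s_0$, the set $\{v:y_v>z\}$ has at most $\rho N$ vertices. Therefore
$$\sum_ay_a^p=\int_0^spz^{p-1}\,\#\big\{a\subset\{v:y_v>z\}\big\}\,dz\le Ms_0^2+\frac{9\,Y}{8(k-1)} .$$
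Our assumptions on $k$ and $q$ give $m/((q-1)(k-1))\le2/3$. Since $\frac76\cdot\frac23\cdot\frac98=\frac78$, we get $Y\le8s^pN_d+CN$, and hence
$$\#\{v:\ell(v)>s\}\le8N_d+CNs^{-p}.$$
The Poisson tail gives $N_d\le CNs^{-2}$ whp. Also $s^{1-p}=\exp(-\ln(7/6)\ln s/\ln d)\le C/\ln^2s$. Finally, $Q_s\le2\,\#\{v:\ell(v)>s\}$ by the choice of $\rho$. ∎

### B. Proof of Theorem 1(a)

On the tree, the $n$-th iterate of (3) is infinite with probability $f^n(1)$. This tends to zero, since $\lambda\le c/(q^{k-1}-1)<\lambda_r$. Moreover, $\ell$ is stochastically increasing in $\lambda$. So there is $s_0\ge3$ such that $\mathbb P(\ell>s_0)\le\rho/8$ for all $\beta_e$.

Call a configuration *stiff* if more than $\rho N/2$ vertices have $\ell>s_0$. By (F3) and Markov's inequality, $\mu_{\beta_e}(\text{stiff})\le\mathrm e^{-I_0N}$ whp. For any event $\mathcal B$, one has $\nu_t(\mathcal B)\ln(1/\mu_{\beta_e}(\mathcal B))\le D_t+\ln2$. Together with (1), this gives
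$$\mathbb P(\sigma^t\text{ is stiff})\le A(\beta)/I_0+o(1).$$
By (F1), the fraction of vertices with $\ell>s_0$ converges to a constant. If $A(\beta)<I_0$, this constant cannot exceed $\rho/2$. Lemma 2 then applies to $\sigma^t$ whp.

Use (4) with $s=\lfloor\beta/(2\ln K)\rfloor$, which exceeds $s_0$ if $\beta_0$ is large. As long as $A(\beta)<I_0$, the first two terms on the right of (4) are at most $C/(\beta\ln^2\beta)+o(1)$.

Fix $\beta_a>\beta_e$. Let $\beta_*$ be the first point where $A$ reaches $I_0$, or $\beta_a$ if that comes earlier. By (1),
$$\int_{\beta_e}^{\beta_a}\Pi\,d\beta\le\delta\,M(\beta_a-\beta_e)\max_{[\beta_e,\beta_a]}g .$$
Integrating (4) up to $\beta_*$, with Fatou's lemma for the limit in $N$, we find
$$A(\beta_*)\le\frac C{\ln\beta_e}+\varepsilon'(\beta_a,\Delta)+C'(\beta_a,\Delta,g)\,\delta ,$$
where $\varepsilon'\to0$ as $\Delta\to\infty$.

Choose $\beta_0$ with $C/\ln\beta_0<I_0/2$. Then take $\Delta$ large, and finally $\delta$ small. The right side is below $I_0$, so $\beta_*=\beta_a$. Hence $\limsup_{\delta\to0}A(\beta_a)\le C/\ln\beta_e$, and (2) completes the proof. ∎

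## IV. Second application: Valleys above the rigidity threshold

Frozen variables are defined through exact solutions, while the dynamics violates a linear number of edges. We therefore use a stronger form of freezing. It forbids long chains of vertices that are each held by a single witness.

### A. A robust frozen core

All witnesses in this section refer to $\sigma^0$. Fix an integer $L$. We define ranks $r_i(v\to a)\in\{1,\dots,L,\infty\}$ by iteration, starting from $r_0\equiv1$.

At step $i$, a witness $b$ of $v$ has rank $\max_{u\in b\setminus v}r_i(u\to b)$. Give each color $\alpha\ne\sigma^0_v$ the value

- $1$, if at least two witnesses in $W(v,\alpha)\setminus\{a\}$ have finite rank;
- $1+r$, if exactly one has finite rank, equal to $r$;
- $\infty$, if none has finite rank.

Then $r_{i+1}(v\to a)$ is the largest of these values, replaced by $\infty$ if it exceeds $L$. Define $r_{i+1}(v)\le r_{i+1}(v\to a)$ in the same way, with no edge excluded.

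The recursion is monotone, so the ranks increase with $i$. Let $\zeta_i$ be the limiting density of vertices $v$ for which $r(v)$ or some $r(v\to a)$ changes between steps $i$ and $i+1$. Since ranks take finitely many values, $\zeta_i\to0$.

**Lemma 3.** *For $\lambda_1>\lambda_r$ there are $L$ and $x>0$ such that, on the tree, $\mathbb P(r_i<\infty)\ge x$ for all $i$ and all $\lambda\ge\lambda_1$.*

*Proof.* By monotonicity we may take $\lambda=\lambda_1$. Let $x$ maximize $f(x)-x$ on $[0,1]$, so that $f(x)>x$ and $f'(x)=1$. With $y=\lambda x^{k-1}$, put
$$\phi(z)=\big(1-\mathrm e^{-y}-y\mathrm e^{-y}+\mathrm e^{-y}\lambda z^{k-1}\big)^{q-1}.$$
This function is convex, with $\phi(x)=f(x)$ and $\phi'(x)=1$. Hence $\phi(z)\ge z+f(x)-x$ on $[0,x]$. The sequence $z_0=0$, $z_j=\min(x,\phi(z_{j-1}))$ thus reaches $x$ at some finite index, which we take as $L$.

If the incoming ranks satisfy $\mathbb P(r\le j)=z_j$ for all $j\le L$, the outgoing rank is at most $j$ with probability $\phi(z_{j-1})\ge z_j$. By monotonicity and induction, $\mathbb P(r_i\le j)\ge z_j$ for all $i$. ∎

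### B. The core only moves near defects

Fix $i\ge1$ and a configuration $\tau$. Let $F$ be the set of vertices with $r_i(v)<\infty$ and $\tau_v\ne\sigma^0_v$. Let $Z$ consist of the vertices counted by $\zeta_i$ and the vertices on monochromatic edges of $\tau$. Then $|Z|\le\zeta_iN+kH(\tau)+o(N)$.

**Lemma 4.** *There is $\rho'>0$, independent of $i$ and $\beta_e$, such that the following holds whp. For every $\tau$ with $|F|\le\rho'N$, all of $F$ lies within distance $L$ of a set of at most $14L|Z|$ vertices.*

*Proof.* Let $v\in F\setminus Z$. It has at least one witness $a$ of finite rank against $\tau_v$. Such an edge is not monochromatic under $\tau$, so it contains another recolored vertex $u$. This vertex is in $F$, because $r_i(u)\le r_i(u\to a)<\infty$. Choose one such $u$ for each such $a$, and call $v\to u$ a *move* along $a$.

Suppose that a move along $a$ arrives at $u\notin Z$. Since $r_{i+1}(u\to a)=r_i(u\to a)$, there are two cases. Either $u$ has two moves along edges other than $a$, or it has one such move, of strictly smaller rank. Thus, within $L$ moves, one reaches $Z$ or a vertex with two onward moves.

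Let $\Gamma$ be the multigraph formed by $F\cap Z$, the vertices with at least two moves, and everything reachable from these by moves. Moves along the same edge give the same link. All of $F$ is within distance $L$ of $\Gamma$, and the vertices of $\Gamma\setminus Z$ have degree at least two in $\Gamma$.

Say that $\Gamma$ has $n$ vertices and $j$ links, so $n\le j+|Z|$. Call a vertex special if it lies in $Z$ or has degree at least three. Each link is among the first $L$ links of a path that leaves a special vertex and continues through vertices of degree two. Therefore
$$j\le L\sum_{\rm special}\deg\le L\Big(3\sum_{\rm special}(\deg-2)+6|Z|\Big)=6L(j-n)+6L|Z| .$$
Distinct links use distinct edges of $G$. So (F2) gives $j-n\le(n+j)/(24L)$ if $\rho'$ is small. (If $j>2n$, apply (F2) to $2n$ of the links to get a contradiction.) It follows that $j\le j/2+(6L+\frac14)|Z|$, and so $n\le14L|Z|$. ∎

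### C. Proof of Theorem 1(b)

For large $\beta_e$ we have $\lambda\ge\lambda_1>\lambda_r$. Take $L$ and $x$ from Lemma 3. Choose $d$ such that the ball of radius $2L$ in the tree has more than $d$ vertices with probability at most $\rho'/4$. Then whp at most $d|S|+\rho'N/4+o(N)$ vertices lie within distance $L$ of any set $S$. Take $\beta_e$ so large that $28Lkd\,e_0\le\rho'/4$, and $i$ so large that $\zeta_i\le ke_0$.

Apply Lemma 4 to $\tau=\sigma^t$. The limiting density of $F$ vanishes at $t=0$. It is continuous in $t$, because updates occur at rate one. By (2) and Lemma 4, whenever it is below $\rho'$ it is at most $\rho'/2$. It therefore stays below $\rho'$ at all times.

Now consider the edges that are monochromatic under $\sigma^0$. Such an edge is not a witness, so its $k$ vertices have independent ranks on the tree. Those whose vertices all have finite rank have density at least $x^ke_0$. Those within distance $2L$ of another monochromatic edge have density at most $Ce_0^2$. By Lemma 4, at most $14L|Z|$ of the isolated ones meet $F$. An edge with finite ranks that avoids $F$ is still monochromatic. Thus
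$$e_\delta(\beta)\ge x^ke_0-Ce_0^2-14L\big(\zeta_i+k\,e_\delta(\beta)\big).$$
Letting $i\to\infty$ proves the claim for large $\beta_e$, with $\kappa=x^k/(2+28Lk)$. ∎

## V. Third application: Valleys without rigidity

We now take $q=2$ and $k$ large. Below $c_r$, a typical defect has a finite repair. We show that the repairs compete for the few vertices that have no witness, so that only a small fraction of them can be carried out together.

### A. Sets of flipped vertices

The natural unit of size is $n_0=N/(k\lambda)$. In this section $o(1)$ refers to $N\to\infty$ followed by $k\to\infty$. By (F1), whp $H(\sigma^0)/n_0\to\theta$ as $N\to\infty$. The number of *free* vertices, those without any witness, is whp $(\omega+o(1))n_0$, where
$$\omega=k\lambda\mathrm e^{-\lambda}=\mathrm e^{-\gamma}+o(1).$$

For a set $F$ of vertices we define the following, always with the colors $\sigma^0$.

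- A witness of $v\in F$ that contains another vertex of $F$ gives an *arc*. Its tail is $v$, and its head is the first such vertex in the ordered edge.
- $U$ counts the remaining witnesses of vertices of $F$.
- $J$ counts the monochromatic edges that meet $F$.
- $B$ counts the edges with exactly two vertices of the minority color, both in $F$. Among them, $B'$ counts those that contain a third vertex of $F$.

If $\tau$ is obtained from $\sigma^0$ by flipping $F$, then
$$H(\tau)\ge\big(H(\sigma^0)-J\big)+U+(B-B').\tag{6}$$

Fix a small $r>0$. Call $F$ *admissible* if $U-J\le n_0/\lambda$ and $B\le3rn_0$. The *closure* of $R\subset F$ is the set of vertices reachable from $R$ along arcs. The *reach* of $F$ is the largest size of the closure of a set of at most $rn_0$ vertices.

**Lemma 5.** *There are absolute constants $x_1,r,X,C,\gamma_0>0$ and $0<\theta_0\le r/2$ such that the following holds whp under the hypotheses of Theorem 2.*

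*(i) Every $F$ with $|F|\le(X+1)n_0$ has $J-U\le Cn_0/\ln\ln k$. If in addition $U-J\le n_0/\lambda$, then $B'\le rn_0$.*

*(ii) In every admissible $F$ with $x_1\le|F|/n_0\le5x_1$, more than $2rn_0$ vertices are not heads of arcs.*

*(iii) Every admissible $F$ with $X\le|F|/n_0\le X+1$ has reach at least $x_1n_0$.*

### B. Three first moment computations

We condition on $\sigma^0$, whose color classes have size $N/2+o(N)$ whp. We make the number of edges Poisson. Undoing this costs a factor $O(\sqrt N)$, which is harmless because our bounds are exponentially small.

Let $F$ have $x_\pm n_0$ vertices in the two color classes, with $x=x_++x_-$ bounded. The arcs, $U$, $J$ and $B$ involve disjoint types of edges, so they are independent. Their laws are as follows.

- Each ordered pair of vertices of $F$ with opposite colors carries a Poisson number of arcs, of mean $(2+o(1))/n_0$.
- $U$ is Poisson with mean $(\lambda x-4x_+x_-+o(1))n_0$.
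- $J$ is Poisson with mean at most $(1+o(1))x\theta n_0/\lambda$.
- $B$ is Poisson with mean $(x_+^2+x_-^2+o(1))n_0$, and $B'$ is Poisson with mean $O(n_0/\lambda)$.

There are at most $\prod_\pm\big((1+o(1))\,\mathrm eN/(2x_\pm n_0)\big)^{x_\pm n_0}$ such sets. With $\mathrm e^h=\lambda/\sqrt\theta$, the Poisson generating function gives
$$\sum_F\mathbb E\,\mathrm e^{-h(U-J)}\le\mathrm e^{n_0(\Phi_0+o(1))},\qquad\Phi_0=\sum_\pm x_\pm\ln\frac{\mathrm e\,\omega}{2x_\pm}+4x_+x_-+2x\sqrt\theta .\tag{7}$$
Since $h/\lambda=o(1)$, the right side also bounds the expected number of sets with $U-J\le n_0/\lambda$.

Next use $\mathbb P(B\le3rn_0)\le r^{-3rn_0}\,\mathbb Er^B$. The expected number of admissible sets is then at most $\mathrm e^{n_0(\Phi_1+o(1))}$, where
$$\Phi_1=\Phi_0-(1-r)(x_+^2+x_-^2)+3r\ln(1/r).\tag{8}$$
There are only polynomially many values of $x_\pm$, so a uniformly negative exponent suffices. The constants are chosen in the following order: $x_1$; then $r,\gamma_0,\theta_0$; then $X$; then $C$ and $k_0$.

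*Proof of (i).* For $x\le X+1$, the exponent $\Phi_0$ is bounded. Since $h\ge\ln\ln k$, the first claim follows from (7) and Markov's inequality. For the second, $\mathbb P(B'>rn_0)\le\exp(-rn_0(\ln\lambda-O(1)))$. This outweighs $\Phi_0$ for large $k$.

*Proof of (ii).* Here we must also use the scarcity of free vertices. Let $Y$ count the vertices of $F$ that are not tails of arcs. Let $V$ count the free vertices outside $F$. The variable $V$ is binomial with mean $(\omega+o(1))n_0$, and it is independent of the variables listed above.

At least $Y-U$ vertices of $F$ are free. For an admissible set, $U\le H(\sigma^0)+n_0/\lambda\le2rn_0$. So whp every admissible set satisfies $Y+V\le(\omega+3r)n_0$. Let $Y'$ count the vertices of $F$ that are not heads. A counterexample to (ii) then satisfies
$$\mathrm e^{-x(Y+V-(\omega+3r)n_0)}\;r^{\,Y'-2rn_0}\ge1 .\tag{9}$$
We multiply the bound (8) by the expectation of the left side of (9).

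The terms in $V$ and $\omega$ contribute $\omega(\mathrm e^{-x}-1+x)\le\omega x^2/2$ to the exponent.

Now condition on the heads of the arcs, and let $m$ be the number of arcs. The tails are independent and uniform in their color class. When $m'$ balls are thrown into $n'$ boxes, the expected number of empty boxes is
$$n'(1-1/n')^{m'}\ge(2n'-m')/\mathrm e-2 ,$$
as one sees from the tangent bound $\mathrm e^{-z}\ge(2-z)/\mathrm e$. Changing one tail changes $Y$ by at most one. The bounded differences inequality therefore gives
$$\mathbb E[\mathrm e^{-xY}\mid\text{heads}]\le\exp\big(-2x|F|/\mathrm e+\chi m+O(1)\big),\qquad\chi=x/\mathrm e+x^2/8 .$$

A vertex of $F$ in the class $\pm$ is the head of a Poisson$(2x_\mp+o(1))$ number of arcs. Averaging $\mathrm e^{\chi m}r^{Y'}$ thus produces a factor $\mathrm e^{-2x_\mp}(\exp(2x_\mp\mathrm e^\chi)-1+r)$ for that vertex. The factors $\mathrm e^{-2x_\mp}$ cancel the term $4x_+x_-$ in (7). Up to terms that vanish as $r,\theta\to0$ and $k\to\infty$, the total exponent is at most
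$$\Phi_2=\sum_\pm x_\pm\ln\frac{\mathrm e\,\omega\,\big(\exp(2x_\mp\mathrm e^\chi)-1+r\big)}{2x_\pm}-x_+^2-x_-^2-\frac{2x^2}{\mathrm e}+\frac{\omega x^2}2 .$$

Set $r=0$ and $\omega=1/\mathrm e$, and use $\ln(\mathrm e^z-1)\le\ln z+z/2+z^2/24$. This gives
$$\Phi_2\le-(x_+-x_-)\ln\frac{x_+}{x_-}-(x_+-x_-)^2-\frac{x^2}{2\mathrm e}+O(x^3)\le-\frac{x^2}{2\mathrm e}+O(x^3).$$
Choose $x_1$ so small that this is negative for $x\in[x_1,5x_1]$. By upper semicontinuity and compactness, the exponent stays uniformly negative for small $r$, $\theta$ and $|\gamma-1|$, and large $k$. It is this strict negativity at $\gamma=1$ that carries the argument below the rigidity threshold. We also take $r\le1/10$.

*Proof of (iii).* Suppose that the reach is below $x_1n_0$, and put $s=2x_1/r$. Build a set $R$ greedily, adding a vertex whenever it enlarges the closure by more than $s$. This must stop before $|R|$ reaches $\lfloor rn_0\rfloor$. The final closure $F'$ has fewer than $x_1n_0$ vertices, and every vertex of $F$ has arcs to at most $s$ vertices outside $F'$.

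For fixed $F'\subset F$, let $P$ count the ordered pairs joined by an arc with head outside $F'$. It is a sum of independent indicators, with mean at least $(4x_+x_--2x_1x-o(1))n_0$. Hence
$$\mathbb P(P\le s|F|)\le10^{s|F|}\exp(-0.9\,\mathbb EP).$$
There are at most $2^{|F|}$ choices of $F'$. The logarithmic terms in (7) sum to at most $\omega$. Combining with (8), the exponent is at most
$$0.4\,x_+x_--0.9\,(x_+^2+x_-^2)+C'(1+x)\le-0.35\,x^2+C'(1+x),$$
where $C'$ depends only on $x_1$ and $r$. This is negative for $x\ge X$ if $X$ is large. ∎

### C. Proof of Theorem 2

Fix a finite time horizon. By (2) and (F1), whp
$$H(\sigma^t)\le H(\sigma^0)+n_0/\lambda\tag{10}$$
at all times up to this horizon. Indeed, it suffices to check a fine grid of times. Between two grid points, the energy changes by at most the total degree of the updated vertices.

Let $F$ be the set where $\sigma^t$ and $\sigma^0$ differ. We prove by induction on the spin flips that $|F|<Xn_0$ and that $F$ has reach below $x_1n_0$. This is true at $t=0$. Consider the set just after a vertex $v$ flips.

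First, $F$ is admissible. By (6) and (10), $U-J\le n_0/\lambda$. By (6) and Lemma 5(i), $B\le H(\sigma^t)+B'\le3rn_0$.

Second, the reach is at most $2x_1n_0+1$. Only the arcs of edges through $v$ have changed, and whp there are $O(\ln N)$ such edges. So the new closure of a set $R$ is covered by $v$, the old closure of $R$, and the old closure of the heads of the new arcs.

Third, the reach is in fact below $x_1n_0$. Suppose instead that some $R$ with $|R|\le rn_0$ has a closure of at least this size. Let $R_0$ contain one vertex of $F$ from each edge counted by $J$, so that $|R_0|\le H(\sigma^0)\le rn_0$. By the second step, the closure $F'$ of $R\cup R_0$ has size between $x_1n_0$ and $5x_1n_0$.

Since $F'$ is closed, $U(F')\le U(F)$. Moreover $J(F')=J(F)$ and $B(F')\le B(F)$. Thus $F'$ is admissible. Every vertex of $F'$ outside $R\cup R_0$ is the head of an arc of $F'$. This contradicts Lemma 5(ii).

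Lemma 5(iii) now gives $|F|<Xn_0$, which completes the induction. Finally, (6) and Lemma 5(i) give
$$H(\sigma^t)\ge H(\sigma^0)-Cn_0/\ln\ln k .$$
Since $e_0=\theta n_0/N$, this proves Theorem 2. ∎

### D. Cooling creates frozen variables

Take one of these valleys with $c<c_r$. Initially, the density of vertices with $\ell>s$ tends to zero as $s\to\infty$.

Now fix any $s$, and average (4) over a unit interval of large enough $\beta$. As $\delta\to0$ and then $\Delta\to\infty$, the last error terms disappear, as in Sec. III B. The averaged value of $\mathbb EQ_s/N$ is therefore bounded below by a positive constant that does not depend on $s$. So slow cooling produces a positive density of vertices whose rearrangement size diverges as the temperature goes to zero.

## VI. Conclusions and discussion

For the coloring problems considered here and $c\ne c_r$, the rigidity threshold separates canyons from valleys among the states of low enough temperature. In this regime, the trivial solution of the zero temperature equations of [1] gives the correct bottom energy. The proof makes no assumption about replica symmetry within the followed state.

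For bicoloring with large $k$, rigidity is no longer the right criterion at higher temperatures. Being unfrozen allows any single defect to be repaired, while a canyon requires repairing all of them together. The boundary between canyons and valleys therefore depends on both $c$ and $T_e$.

Several questions remain open. We have not located this boundary at finite $T_e$. In particular, we do not determine the threshold $c_{cv}$ of [1], which refers to the states at the dynamical temperature. Theorem 2 suggests that it may lie strictly below $c_r$. Also, our canyon theorem concerns the energy density, and it does not assert that the dynamics finds an exact solution.

## Appendix: Standard facts on the planted ensemble

The law of $\sigma^0$ is proportional to $z(\sigma)^M$, where $z(\sigma)$ is the mean weight of a uniform edge. Up to $O(1/N)$, $z$ is largest when the color classes are equal. Hence this law is at most a constant times the uniform law, uniformly in $\beta_e$. The color frequencies are therefore exponentially concentrated. For nearly equal classes, each edge has a bounded density with respect to a uniform edge.

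**(F1).** Exploring one or two neighborhoods gives local convergence in probability of $(G,\sigma^0)$. Attach independent clocks and update variables to the vertices. The color $\sigma^t_v$ can depend on data beyond distance $R$ only if clocks ring in order along a path of length $R$. The expected number of such paths is at most $(Ct)^R/R!$. So $\sigma^t_v$ is approximated in probability by functions of bounded neighborhoods.

**(F2).** The expected number of subgraphs with $m$ nodes and more than $(1+\eta)m$ links is at most $(CN/m)^m(Cm/N)^{(1+\eta)m}$. The sum over $m\le\rho N$ is $o(1)$ when $\rho$ is small.

**(F3).** Count a vertex as good if the property holds and all degrees in its neighborhood are at most $\Delta$. Take $\Delta$ large and the color frequencies close to uniform. The expected fraction of bad vertices is then at most $3\varepsilon$. These choices are uniform in $\mathrm e^{-\beta_e}\in[0,1]$, by compactness. Replacing one edge changes the number of good vertices by a bounded amount, so McDiarmid's inequality applies. The same argument shows that all local frequencies are exponentially concentrated.

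**The unplanted ensemble.** We use quiet planting [17]. The unplanted law of $(G,\sigma^0)$ has density $\mathbb EZ_{\beta_e}/Z_{\beta_e}$ with respect to the planted law. Under the condition of Sec. I A, this density is $\mathrm e^{o(N)}$ whp, by concentration of $\ln Z_{\beta_e}$. The two ensembles thus have the same local limit, and hence the same function $e_\delta(\beta)$.
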